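# The Price of the Score Range in Listwise Collaborative Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how the worst-case excess risk of listwise ranking depends on the range of the latent scores. We use the framework of Wu, Hsieh and Sharpnack (2018): each of $n$ users gives a complete ranking of $m$ items, drawn from a permutation model whose score matrix lies in a known class with entries in $[-C,C]$. Let $K=e^{2C}\ge2$ and $M=\min\{K,m\}$. For the hardest class of $N$ matrices, the minimax KL risk among estimators that stay in the class is $\Theta(\kappa\ln N/n)$, where

$$\kappa=\frac{1}{\ln M}\min\Big\{K^2,\ \sum_{l=1}^{m-1}\ln\Big(1+\frac Kl\Big)\Big\},$$

provided that $N\ge5M^2$ and $n\ge2M^2\ln N$. The constants are absolute, and maximum likelihood attains the rate. For long lists, an exponential dependence on $C$ is therefore unavoidable within the class. We then construct an estimator that leaves the class, still returns one score per user and item, and has expected risk $O\big((C+\ln nm)^5\ln^2N/n\big)$.

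## 1. Introduction

We study the limits of the statistical theory that accompanies SQL-Rank (Wu et al., 2018). That theory treats the range of the scores as a constant, but a user with sharp preferences has widely spread scores. We ask what a wide range must cost, and which estimators have to pay for it. We first review what is known.

### 1.1 A brief history of the score range

The permutation model of Luce (1959) and Plackett (1975) became a listwise loss in the work of Cao et al. (2007) and Xia et al. (2008). Wu et al. (2018) analyzed its maximum likelihood estimator over a general class $\mathcal Z$ of log-weights bounded by $C$. Their Theorem 2 bounds the KL risk by

$$O_{\mathbb P}\Big(\frac{\sqrt m\ln m}{n}\,g(\mathcal Z)\Big),\tag{1}$$

where $g$ is Dudley's entropy integral and $C$ is fixed. The proof uses a bounded difference constant $C_0=2+e^{2C}\ln(m+1)$, and gives no lower bound.

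Constants exponential in the range also appear in the parameter estimation bounds of Hajek et al. (2014), Negahban et al. (2018), Seshadri et al. (2020) and Zhu et al. (2023). For linear scores and adaptively chosen lists, Lee et al. (2025) remove such a constant from the leading term of a bound on the suboptimality of the selected item. It remains in their lower order term.

An estimator is *proper* if it stays in the class. For misspecified logistic regression, Hazan et al. (2014) showed that proper estimators cannot have fast rates with constants polynomial in the range, and Foster et al. (2018) showed that mixtures can. Our model is well specified. The closest lower bound in that setting is due to Chen et al. (2025), who show that proper estimation of autoregressive linear models can incur a KL risk proportional to the sequence length. Their features may depend arbitrarily on the prefix. In the permutation model each item keeps one weight throughout, and the answer is different: $\kappa$ stays bounded as $m\to\infty$ with $C$ fixed.

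Bayesian mixtures attain risk $O(\ln N/n)$ at every range (see Yang & Barron, 1999). However, a mixture of permutation models is generally not a permutation model, so it does not supply a score matrix.

### 1.2 Contributions of this work

To our knowledge, earlier work settles neither the cost of the range in KL risk for general classes, nor whether a score matrix can avoid that cost. We address both questions for complete rankings from a well specified model.

- We show that $\kappa$ is, up to absolute constants, the largest ratio of KL divergence to Bhattacharyya distance between two permutation models with scores in $[-C,C]$.
- We deduce the worst-case proper rate $\kappa\ln N/n$ for $N\ge5M^2$ and $n\ge2M^2\ln N$. When $\ln m\le e^{2C}\le\sqrt m$, we have $\kappa\asymp C_0/C$, so both the $e^{2C}$ and the $\ln m$ in $C_0$ appear in the true risk.
- We give a single-user class, with $C\approx\frac12\ln m$, on which every proper estimator has risk $\Omega(m)$. Thus (1) cannot hold uniformly in $C$.
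- We construct a score matrix estimator whose risk is polynomial in $C$ for every class. On the class just mentioned, its risk is $O(\ln^5m)$.

## 2. Methodology

### 2.1 Permutation probability

Let $m\ge2$. Scores $x\in\mathbb R^m$ define weights $\lambda_j\propto e^{x_j}$ and the distribution

$$P_x(\pi)=\prod_{t=1}^m\frac{\lambda_{\pi_t}}{\sum_{l\ge t}\lambda_{\pi_l}}.$$

A general link $\phi$ is covered by taking $\ln\phi$ of the original scores. For scores in $[-C,C]$ we scale the weights to lie in $[1,K]$, where $K=e^{2C}\ge2$.

We observe independent rankings $\Pi_i\sim P_{X_i^\star}$ for $i=1,\dots,n$. The matrix $X^\star$ belongs to a known closed class $\mathcal X\subseteq[-C,C]^{n\times m}$. An estimator $\hat X$ is a function of the rankings, and its excess risk is

$$D(X^\star,\hat X)=\frac1n\sum_{i=1}^n\mathrm{KL}(P_{X_i^\star}\|P_{\hat X_i}).$$

Following Wu et al., let $\|X\|_{\infty,2}^2=\sum_i\|X_i\|_\infty^2$. We say that $\mathcal X$ has *size at most* $N\ge2$ if it has a $1/(2m\sqrt n)$-net $\mathcal X_0\subseteq\mathcal X$ in this norm with at most $N$ elements. Every class of $N$ matrices qualifies. If $X^\circ$ is the net point nearest to $X\in\mathcal X$, then

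$$\sum_i\max_\pi\Big|\ln\frac{P_{X_i}(\pi)}{P_{X^\circ_i}(\pi)}\Big|\le2m\sum_i\|X_i-X_i^\circ\|_\infty\le1.\tag{2}$$

We write $H(P,Q)=1-\sum\sqrt{PQ}$ for the squared Hellinger distance and $B(P,Q)=-\ln\sum\sqrt{PQ}$ for the Bhattacharyya distance. Recall that $H\le B\le\mathrm{KL}/2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

### 2.2 Deriving scores from a mixture

A light item can reach the top of a list by luck. An estimator that makes it heavy will wrongly predict it at many successive positions of a fresh ranking. A mixture hedges against this error, and we would like to keep that protection in a single score vector.

Given a distribution $Q$ with full support and an observed ranking $\pi$, there is a unique permutation model that agrees with the conditional probabilities of $Q$ along $\pi$. It is obtained by stick-breaking. Errors in these probabilities can multiply down the list and open false gaps between scores. We prevent this by capping each probability. Set

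$$T=\ln(nmK),\qquad\Delta=\ln N+1+3T,\qquad\epsilon=\frac1{60T\Delta}.$$

> **Algorithm 1: General Framework**
>
> **Input:** $\Pi_1,\dots,\Pi_n$, the net $\mathcal X_0$, and $C$. For $i=1,\dots,n$:
> 1. Let $Q_i$ be the predictive distribution of $\Pi_i$ given $\Pi_1,\dots,\Pi_{i-1}$, under the uniform prior on $\mathcal X_0$.
> 2. Let $\tilde X_i$ minimize $H(Q_i,P_x)$ over $x\in[-C,C]^m$.
> 3. If $Q_i(\Pi_i)\le4P_{\tilde X_i}(\Pi_i)$, set $\hat X_i=\tilde X_i$.
> 4. Otherwise, *flag* the user and obtain $\hat X_i$ from Algorithm 2 with input $(Q_i,\Pi_i)$.

> **Algorithm 2: Capped Stick-Breaking**
>
> **Input:** a distribution $Q$ and a ranking $\pi$.
> 1. Let $q_t=Q(\pi_t\mid\pi_1,\dots,\pi_{t-1})$.
> 2. Let $\hat p_t=\min\{q_t,\epsilon\}$ for $t<m$, and $\hat p_m=1$.
> 3. Return the scores $\hat x_{\pi_t}=\ln\hat p_t+\sum_{u<t}\ln(1-\hat p_u)$.

The output may leave both $\mathcal X$ and $[-C,C]^{n\times m}$. Algorithm 2 takes linear time given the $q_t$. We make no efficiency claim for Algorithm 1.

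## 3. Theory

Define

$$\Gamma=\min\Big\{K^2,\sum_{l=1}^{m-1}\ln\Big(1+\frac Kl\Big)\Big\},\qquad M=\min\{K,m\},\qquad\kappa=\frac\Gamma{\ln M}.$$

Note that $\Gamma\ge\ln K$, so $\kappa\ge1$. Comparing the sum with an integral gives three regimes.

| Range of $K=e^{2C}$ | Order of $\kappa$ |
|---|---|
| $K\le\ln m$ | $K^2/\ln K$ |
| $\ln m\le K\le m$ | $K\ln(em/K)/\ln K$ |
| $K\ge m$ | $m\ln(eK/m)/\ln m$ |

For pairwise comparisons ($m=2$) we have $\kappa\asymp C$, whereas for very long lists $\kappa\asymp e^{4C}/C$. All proofs are in the Supplement.

### 3.1 Insertion mechanism for listwise ranking

Fix two permutation models $P,P'$ with weights in $[1,K]$. For a set $R$ of items, let $V(R)$ be the KL divergence from $P$ to $P'$ of the ranking restricted to $R$. A ranking can be generated by inserting one item at a time, and each insertion has a limited cost.

**Lemma 1.** *For all $j\in R$, we have $0\le V(R)-V(R\setminus j)\le3\Gamma$.*

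An induction over subsets turns this into a comparison of divergences.

**Theorem 1.** *Any two permutation models with weights in $[1,K]$ satisfy*

$$\mathrm{KL}(P\|P')\le252\,\kappa\,B(P,P').$$

*The models $P^0$ and $P^1$ with weights $(1,M,\dots,M)$ and $(K,1,\dots,1)$ satisfy*

$$P^1\le M^2P^0\ \text{ pointwise},\qquad\mathrm{KL}(P^0\|P^1)\ge\frac\Gamma{200}\ge\frac{\kappa}{200}B(P^0,P^1).$$

The general density ratio inequality of Birgé and Massart (1998) gives a factor of order $mC$ in place of $\kappa$. A comparison in the same spirit, for Gaussian mixtures, is due to Jia et al. (2023).

### 3.2 Statistical limits within the class

**Theorem 2.** *(a) If $\mathcal X$ has size at most $N$, then for every $u>0$ the maximum likelihood estimator satisfies, with probability at least $1-e^{-u}$,*

$$D(X^\star,\hat X)\lesssim\kappa\,\frac{\ln N+u}n.$$

*(b) Let $N\ge5M^2$ and $n\ge2M^2\ln N$. There is a class $\mathcal X$ of at most $N$ matrices such that every proper estimator has, for some $X^\star\in\mathcal X$ and with probability at least $1/2$,*

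$$D(X^\star,\hat X)\gtrsim\kappa\,\frac{\ln N}n.$$

Thus no penalty or selection rule within the class improves the worst-case rate of maximum likelihood. An exponential price persists with a single user, a case that Wu et al. emphasize.

**Theorem 3.** *Let $n=1$, $K\ge30$, $J=\lceil4K\rceil$, and $m\ge kJ$ for an integer $k\ge1$. There is a class of $N=J^k$ score vectors such that every proper estimator has, for some $X^\star$ in the class and with probability at least $1/2$,*

$$D(X^\star,\hat X)\ge\frac{kK}{16}\gtrsim\frac{e^{2C}}C\ln N.$$

Take $k=1$ and $m=J$. The lower bound is then at least $m/80$. The entropy integral is at most $2C\sqrt{\ln m}$, so the expression inside (1) is at most $\sqrt m\ln^{5/2}m$. The constant hidden in (1) must therefore grow at least like $e^C/C^{5/2}$. This does not contradict (1), which fixes $C$.

The *simple ranking* setting has $X_{ij}=\beta^\top z_{ij}$ with known features $z_{ij}\in\mathbb R^s$, $\|z_{ij}\|\le1$, and $\|\beta\|\le C$. Wu et al. interpret their single-user bound by comparing it with random guessing, whose risk is about $m\ln m$ for a nearly deterministic user. The following example shows that, for such users, an estimate of $\beta$ can fail to beat random guessing.

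**Proposition 1.** *Let $n=1$, $s=2$ and $C=m^4$. There are features such that every estimator $\hat\beta\in\mathbb R^2$ has, for some $\|\beta^\star\|\le C$ and with probability at least $1/2-o(1)$, excess risk at least $(1-o(1))\,m\ln m$ as $m\to\infty$.*

### 3.3 Statistical guarantees outside the class

**Theorem 4.** *If $\mathcal X$ has size at most $N$, then for every $X^\star\in\mathcal X$ the output of Algorithm 1 satisfies*

$$\mathbb E\,D(X^\star,\hat X)\lesssim T^4(\ln N+T)\,\frac{\min\{n,\ln N\}}n,\qquad T=2C+\ln(nm).$$

For one user, the bound is linear in $\ln N$. On the class of Theorem 3 with $k=1$ and $m=J$, it is $O(\ln^5m)$, against $\Omega(m)$ for every proper estimator. The exponential price is thus caused by staying in the class, and not by the need to report scores.

**Corollary 1.** *In the simple ranking setting, for arbitrary fixed features of norm at most one, Algorithm 1 satisfies*

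$$\mathbb E\,D(X^\star,\hat X)\lesssim T^5s\,\frac{\min\{n,sT\}}n.$$

No term of this bound is exponential in $C$ or polynomial in $m$.

## 4. Conclusions

We found the worst-case cost of the score range for proper listwise estimation, up to absolute constants once $N$ and $n$ are large enough. We also showed that a score matrix outside the class can make this cost polynomial in $C$.

The results concern wide ranges. The sigmoid link in the SQL-Rank experiments has $K=e$, for which $\kappa$ is a constant. Our exponential lower bounds use nonconvex classes, and we do not claim them for the linear or low rank classes. We do not know whether the factor $\min\{n,\ln N\}$ or the powers of $T$ in Theorem 4 are needed, and we have not treated ties.

## A. Supplement to "The Price of the Score Range in Listwise Collaborative Ranking"

We use two published facts. First, sorting independent exponential variables $Y_j$ with rates $\lambda_j$ in increasing order produces the permutation model (Wu et al., 2018, Theorem 1). Second, any two distributions satisfy

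$$\mathrm{KL}(p\|p')\le2\big(2+\ln\max_j(p_j/p'_j)\big)H(p,p')\tag{3}$$

(Birgé & Massart, 1998, Lemma 5). We write $\mathrm{kl}$ for the KL divergence between Bernoulli distributions. For a set $R$, we write $\lambda(R)=\sum_{j\in R}\lambda_j$ and $p_R(j)=\lambda_j/\lambda(R)$.

### A.1 Proofs for the insertion mechanism

**Proof of Lemma 1.** Fix an order $\sigma$ of $R\setminus j$. For $1\le l<|R|$, let $o_l$ be $\lambda_j$ divided by the total weight of the last $l$ items of $\sigma$. Put $a_l=o_l/(1+o_l)$ and $a_0=1$. Let $I$ be the number of items of $R$ ranked below $j$. Dividing the two permutation probabilities gives

$$P(I=l\mid\sigma)=a_l\prod_{l<r<|R|}(1+o_r)^{-1}.\tag{4}$$

Primes denote the same quantities under $P'$. By the chain rule, $V(R)-V(R\setminus j)$ is the average over $\sigma$ of the KL divergence between these conditional laws. In particular it is nonnegative.

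The conditional log-likelihood ratio is at most

$$\ln(a_I/a'_I)+\sum_{r>I}\ln(1+o'_r).$$

The first term is at most $2\ln K\le2\Gamma$. The second is at most $\sum_{r<m}\ln(1+K/r)$, because $o'_r\le K/r$. We also have $o'_r\le K^2o_r$, and (4) gives $o_rP(I<r\mid\sigma)=P(I=r\mid\sigma)$. So the second term has expectation at most $K^2$, and hence at most $\Gamma$. ∎

**Lemma 2.** *Let $P,P'$ have weights in $[1,K]$, and put $V=\mathrm{KL}(P\|P')$ and $\gamma=1/(4+4\ln K)$. For every $u>0$,*

$$B(P,P')\ge\frac V{9\Gamma}\ln(1+3\gamma\Gamma),\tag{5}$$

$$H(P,P')\ge\tfrac15\min\{1,\gamma V\},\tag{6}$$

$$V\cdot P\{\ln(P/P')\le u\}\le1+\frac e\gamma\Big(\frac u2+\ln(1+V)\Big).\tag{7}$$

**Proof.** Assume $V>0$. Put $H_R=H(p_R,p'_R)$. For a ranking of $R$, let $W_R$ be the sum of $H_{R'}$ over its successive sets $R'$ of remaining items, and let $W=W_{[m]}$. All expectations are under $P$.

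Let $b$ bound all the increments $V(R)-V(R\setminus j)$. Both $b=3\Gamma$ and $b=V$ are valid by Lemma 1. We claim that for every $\xi>0$,

$$\mathbb Ee^{-\xi W_R}\le e^{-\theta V(R)},\qquad\theta=\frac{\ln(1+\xi\gamma b)}b.\tag{8}$$

This is trivial for $|R|=1$. For larger $R$, put $d_j=V(R)-V(R\setminus j)$. The chain rule at the first position and (3) give

$$\sum_jp_R(j)\,d_j=\mathrm{KL}(p_R\|p'_R)\le H_R/\gamma.$$

By convexity, $e^{\theta d}\le1+\xi\gamma d$ on $[0,b]$. The induction hypothesis now yields

$$\mathbb Ee^{-\xi W_R}\le e^{-\xi H_R-\theta V(R)}\sum_jp_R(j)e^{\theta d_j}\le e^{-\xi H_R}(1+\xi H_R)\,e^{-\theta V(R)},$$

which proves (8).

Let $F=P'(\Pi)/P(\Pi)$. When the remaining set is $R$, the next factor of $F^{1/2}$ has conditional mean $1-H_R$. Hence $\mathbb E[F^{1/2}e^W]\le1$; this is the usual Hellinger supermartingale (Jacod & Shiryaev, 2003). Hölder's inequality with $\mathbb EF=1$, followed by Cauchy–Schwarz, gives

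$$\mathbb EF^{1/2}\le(\mathbb EF^{1/4})^{2/3}\le(\mathbb Ee^{-W})^{1/3}.$$

Apply (8) with $\xi=1$. The choice $b=3\Gamma$ gives (5). The choice $b=V$ gives $H(P,P')\ge1-(1+\gamma V)^{-1/3}$, which implies (6) by concavity.

For (7), let $w=u/2+\ln(1+V)$. If $F\ge e^{-u}$, then either $W\le w$ or $F^{1/2}e^W\ge1+V$. The second event has probability at most $1/(1+V)$. By (8) with $\xi=1/w$ and $b=V$, the first has probability at most $e/(1+\gamma V/w)$. Multiplying by $V$ proves (7). ∎

**Proof of Theorem 1.** Each term with $l\le\sqrt M$ in the sum defining $\Gamma$ is at least $\frac12\ln K$. Hence $\Gamma\ge\frac14\sqrt M\ln K$. Since $\gamma\ln K\ge1/10$,

$$\ln(1+3\gamma\Gamma)\ge\ln(1+\sqrt M/14)\ge\tfrac1{28}\ln M.$$

The upper bound follows from (5).

Under both $P^0$ and $P^1$, items $2,\dots,m$ are in uniformly random order. Item 1 is inserted according to (4), with $o_l=1/(lM)$ under $P^0$ and $o'_l=K/l$ under $P^1$. Since $o'_l\ge o_l$,

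$$\frac{P^1}{P^0}\le\frac{a'_I}{a_I}=\frac{K(1+IM)}{K+I}\le M\,\frac{K(1+I)}{K+I}\le M^2.$$

In particular $\sum\sqrt{P^0P^1}\ge1/M$, so $B(P^0,P^1)\le\ln M$.

It remains to bound the KL divergence from below. We have

$$\mathrm{kl}(a_l\|a'_l)=\int_{o_l}^{o'_l}\Big(\frac1{1+v}-\frac{a_l}v\Big)dv.$$

The integrand is nonnegative. Because $o_l\le1/2$, it is at least $1/(3(1+v))$ for $v\ge2o_l$. Also $2o_l\le\min\{1,o'_l/2\}$, which implies $(1+2o_l)^3\le(1+o'_l)^2$. Therefore $\mathrm{kl}(a_l\|a'_l)\ge\frac19\ln(1+K/l)$.

By (4), $P^0(I\le l)\ge\exp(-\sum_{l<r<m}o_r)\ge(l/m)^{1/M}$. The chain rule gives

$$\mathrm{KL}(P^0\|P^1)=\sum_{l=1}^{m-1}P^0(I\le l)\,\mathrm{kl}(a_l\|a'_l)\ge\frac19\sum_{l=1}^{m-1}\Big(\frac lm\Big)^{1/M}\ln\Big(1+\frac Kl\Big).$$

If $m\le e^M$, this is at least $\Gamma/(9e)$. Otherwise $M=K$, and we keep only the terms with $l\ge l_0=\lceil Kme^{-K}\rceil$. For these, $(l/m)^{1/M}\ge1/e$ and $\ln(1+K/l)\ge K/(2l)$. Moreover,

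$$\sum_{l=l_0}^{m-1}\frac1l\ge\ln\frac m{l_0}\ge K-\ln(2K)\ge\frac K4.$$

The divergence is then at least $K^2/(72e)\ge\Gamma/200$. ∎

### A.2 Proofs of the limits within the class

**Lemma 3.** *Let the law $\mathbb P_a$ of the data be indexed by $a\in[J]^k$. Suppose that for each coordinate $g$ and each value of the other coordinates, some probability law $\mathbb Q$ satisfies $\mathbb P_a\le(J/4)\mathbb Q$ for all values of $a_g$. Then for every estimator $\hat a$ there is an $a$ under which $\hat a$ is wrong in at least $k/2$ coordinates with probability at least $1/2$.*

**Proof.** Draw $a$ uniformly. Given the other coordinates, the probability that $\hat a_g=a_g$ is at most $\frac1J\sum_{v}\frac J4\mathbb Q(\hat a_g=v)=\frac14$. Apply Markov's inequality to the number of correct coordinates. ∎

**Proof of Theorem 2.** (a) We use the classical likelihood argument (Barron & Cover, 1991). By (2), the net point $X^\circ$ nearest to $\hat X$ has likelihood at least $1/e$ times that of $X^\star$. For a fixed net point $X$, apply Markov's inequality to the square root of the likelihood ratio. It bounds the probability of that event by $\exp(\frac12-\sum_iB(P_{X_i^\star},P_{X_i}))$. By a union bound, with probability at least $1-e^{-u}$,

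$$\sum_iB(P_{X_i^\star},P_{X_i^\circ})\le\ln N+u+\tfrac12.$$

Theorem 1 and (2) then give $nD(X^\star,\hat X)\le1+252\kappa(\ln N+u+\frac12)$.

(b) Let $J=\lceil4M^2\rceil\le5M^2$ and $k=\lfloor\ln N/\ln J\rfloor\ge1$. Then $kJ\le n$ and $k\gtrsim\ln N/\ln M$. Form $k$ disjoint groups of $J$ users. Under hypothesis $a\in[J]^k$, user $a_g$ of each group $g$ follows $P^1$, and all other users follow $P^0$.

By Theorem 1, Lemma 3 applies, with $\mathbb Q$ obtained by letting all of group $g$ follow $P^0$. Each wrong coordinate assigns $P^1$ to a user who follows $P^0$. Thus $nD\ge k\Gamma/400$ with probability at least $1/2$. ∎

**Proof of Theorem 3.** Form $k$ disjoint groups of $J$ items. Under hypothesis $a$, item $a_g$ of each group $g$ has weight $K$, and all other items have weight 1. Raising one weight from 1 to $K$ multiplies the probability of any ranking by at most $K\le J/4$. So Lemma 3 applies.

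Suppose that $w$ coordinates are wrong. Restrict the ranking to the $m'=m-k$ items of true weight 1, whose true order is uniform. The estimator gives weight $K$ to $w$ of them. Let $w_l$ count those among the last $l$ positions. By data processing,

$$D\ge\sum_{l=1}^{m'}\mathbb E\ln\Big(1+\frac{(K-1)w_l}l\Big)-w\ln K.$$

For $l>m'/2$, the fraction is at most $2Kk/m'\le1$ and has mean $(K-1)w/m'$. Since $\ln(1+y)\ge y/2$ on $[0,1]$ and $K\ge30$,

$$D\ge w\Big(\frac{K-1}4-\ln K\Big)\ge\frac{wK}8.$$

Lemma 3 gives $w\ge k/2$ with probability at least $1/2$. ∎

**Proof of Proposition 1.** As in Hazan et al. (2014), we use features on two very different scales. Let $z_j=-jm^{-3}(1,1)$ for the *middle* items $2\le j\le m-1$. Let $z_1=z_2+e_1/2$ and $z_m=z_{m-1}-e_2/2$.

Under $\beta^\star=Ce_1$ the last two items have equal scores, and under $\beta^\star=Ce_2$ the first two do. All other consecutive scores decrease by at least $m$. Under either hypothesis, the identity ranking therefore has probability $1/2-o(1)$, and the middle items are in order with probability at least $1-me^{-m}$.

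Let $\hat\beta$ be the output on the identity ranking. Suppose first that one of its coordinates is at least $m^2$. Under one of the two hypotheses, it then gives log-odds at least $m^2/2$ to a fair comparison, so $D\ge m^2/4-\ln2$.

Otherwise, no middle item has an estimated score exceeding that of a later middle item by more than 2. The estimated probability that the middle items are in order is then at most $e^{2m}/(m-2)!$. Data processing gives

$$D\ge(1-me^{-m})\big(\ln(m-2)!-2m\big)-\ln2=(1-o(1))\,m\ln m.\qquad∎$$

### A.3 Proofs of the guarantees outside the class

Let $L=3T$ and $\psi(y)=e^y-1-y$. Note that $T\ge1$, $L\le\Delta$ and $\epsilon\le1/2$. We need two elementary inequalities. For $a,b>0$,

$$\frac{(a-b)^2}{2\max\{a,b\}}\le a\,\psi\Big(\ln\frac ba\Big)\le\frac{(a-b)^2}b.\tag{9}$$

For all $y$ and all $z\le1$,

$$\psi(y+z)\le7\psi(y)+3z^2.\tag{10}$$

To see (10), write $\psi(y+z)=\psi(y)+\psi(z)+(e^y-1)(e^z-1)$, and use $\psi(z)\le z^2$ and $|e^z-1|\le2\min\{|z|,1\}$. If $|y|\le1$, the product is at most $2y^2+2z^2\le6\psi(y)+2z^2$. If $|y|>1$, it is at most $2|e^y-1|\le6\psi(y)$.

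**Lemma 4.** *Let $P$ be a permutation model with weights in $[1,K]$, and let $Q\ge e^{-\Delta}P$ be a distribution on rankings. Run Algorithm 2 on $Q$ and $\Pi\sim P$. Put $p_t=P(\Pi_t\mid\Pi_1,\dots,\Pi_{t-1})$, where $\Pi_t$ here denotes the item in position $t$, and let $G_0=\sum_t\psi(\ln(q_t/p_t))$. Then $\mathbb EG_0=\mathrm{KL}(P\|Q)$, and with probability at least $1-(2m+1)e^{-L}$,*

$$\mathrm{KL}(P\|P_{\hat x})\lesssim T^2G_0+T^4\Delta.$$

**Proof.** Each ratio $w_t=q_t/p_t$ has conditional mean one, and $\prod_tw_t=Q(\Pi)/P(\Pi)$. This gives the formula for $\mathbb EG_0$.

*Step 1: a typical event.* Generate $\Pi$ from exponential variables $Y_j$ with rates $\lambda_j$. Let $U=\sum_t\big(\frac{q_t-p_t}{q_t+p_t}\big)^2$. For every $w>0$,

$$\frac{1+w}2=\sqrt w\,\Big(1-\Big(\frac{w-1}{w+1}\Big)^2\Big)^{-1/2}.$$

Hence $1=\mathbb E\prod_t\frac{1+w_t}2\ge e^{-\Delta/2}\,\mathbb Ee^{U/2}$. Except with probability $e^{-L}$, we have $U\le\Delta+2L\le3\Delta$. Except with probability $me^{-L}$, we also have $\lambda_jY_j\le L$ for every $j$.

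Next fix an item $k$, condition on $Y_k$, and put $s_j=e^{-\lambda_jY_k}$. For $j\ne k$, the variables $s_j+\mathbf 1\{Y_j<Y_k\}$ are independent with mean one. Apply Markov's inequality to their product, and take a union bound over $k$. Except with probability $me^{-L}$, every $k$ satisfies

$$\sum_{j:Y_j<Y_k}\ln(1+s_j)\le L+Y_k\sum_{j:Y_j>Y_k}\lambda_j.$$

The rest of the proof is deterministic on these events. Relabel the items so that $Y_1<\dots<Y_m$, and let $\Lambda_t=\sum_{r\ge t}\lambda_r$, so that $p_t=\lambda_t/\Lambda_t$. Using $\ln(1+s)\ge s\ln2$ on $[0,1]$, we obtain

$$Y_t\Lambda_t\le\frac L{p_t},\qquad\sum_{r\le t}e^{-\lambda_rY_t}\le\frac{4L}{p_t}.\tag{11}$$

The bounded range gives

$$\sum_{t<m}p_t\le-\sum_{t<m}\ln(1-p_t)=\ln\frac{\Lambda_1}{\Lambda_m}\le T.\tag{12}$$

*Step 2: the effect of the cap.* Define $y_t=\ln(\hat p_t/p_t)$, so that $y_m=0$. For $t<m$, define $\eta_t=\ln\frac{1-\hat p_t}{1-p_t}$. Let $S=\sum_{t<m}(\hat p_t-p_t)_+$.

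When $\hat p_t>p_t$, we have $\frac{\hat p_t-p_t}{\hat p_t+p_t}\le\frac{q_t-p_t}{q_t+p_t}$ and $\hat p_t+p_t\le2\epsilon$. By Cauchy–Schwarz and (12),

$$S^2\le U\sum_{t:\hat p_t>p_t}(\hat p_t+p_t)^2\le2\epsilon U(S+2T)\le\frac{S+2}{10}.$$

Thus $S\le1/2$, and the negative parts of the $\eta_t$ satisfy

$$\sum_{t<m}(\eta_t)_-\le2S\le1.\tag{13}$$

Capping can increase $\psi(y_t)$ only when $p_t$ and $q_t$ both exceed $\epsilon$. In that case $\psi(y_t)\le\ln(p_t/\epsilon)\le p_t/\epsilon$. Therefore

$$G:=\sum_t\psi(y_t)\le G_0+T/\epsilon=G_0+60T^2\Delta.\tag{14}$$

*Step 3: a variational bound.* Put $\hat\lambda_j=e^{\hat x_j}$ and $h_j=\ln(\hat\lambda_j/\lambda_j)$, and let $\hat p_R$ be the choice distribution on $R$ under $\hat\lambda$. Direct minimization shows that

$$f(R):=\lambda(R)\,\mathrm{KL}(p_R\|\hat p_R)=\min_\alpha\sum_{j\in R}\lambda_j\psi(h_j-\alpha),$$

with minimizer $\ln(\hat\lambda(R)/\lambda(R))$. Set $f(\emptyset)=0$.

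Take fresh exponential variables $Y'_j$ with rates $\lambda_j$. The set $\{j:Y'_j>\tau\}$ stays in each state $R$ that it visits for a mean time $1/\lambda(R)$. By the chain rule, for any function $\alpha(\tau)$ not depending on $Y'$,

$$\mathrm{KL}(P\|P_{\hat x})=\mathbb E_{Y'}\!\int_0^\infty\! f(\{j:Y'_j>\tau\})\,d\tau\le\sum_{r=1}^m\int_0^\infty\lambda_re^{-\lambda_r\tau}\psi(h_r-\alpha(\tau))\,d\tau.\tag{15}$$

Let $\alpha_t$ be the minimizer for $R=\{t,\dots,m\}$. By the stick-breaking construction, $h_t=y_t+\alpha_t$ and $\alpha_{t+1}=\alpha_t+\eta_t$. We choose

$$\alpha(\tau)=\alpha_1+\sum_{t<m:\,Y_t\le\tau}\eta_t,$$

and split the $r$th integral in (15) at $Y_r$.

*Step 4: the part $\tau<Y_r$.* For $\tau<Y_m$, the value $\alpha(\tau)$ is the minimizer for $R(\tau)=\{r:Y_r>\tau\}$. The grouping identity for KL divergence gives $f(\{r,\dots,m\})=\sum_{r\le t<m}\Lambda_t\,\mathrm{kl}(p_t\|\hat p_t)$. Bounding $e^{-\lambda_r\tau}$ by one, this part of (15) is at most

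$$\int_0^{Y_m}f(R(\tau))\,d\tau=\sum_{t<m}Y_t\Lambda_t\,\mathrm{kl}(p_t\|\hat p_t).$$

By (9) and $\hat p_t\le1/2$,

$$\mathrm{kl}(p_t\|\hat p_t)=p_t\psi(y_t)+(1-p_t)\psi(\eta_t)\le p_t\psi(y_t)+2(p_t-\hat p_t)^2\le5p_t\psi(y_t).$$

By (11), this part is at most $5LG$.

*Step 5: the part $\tau\ge Y_r$.* Here $h_r-\alpha(\tau)=y_r-A_r(\tau)$, where

$$A_r(\tau)=\sum_{r\le t<m:\,Y_t\le\tau}\eta_t.$$

By (13), $A_r(\tau)\ge-1$. So (10) bounds $\psi(h_r-\alpha(\tau))$ by $7\psi(y_r)+3A_r(\tau)^2$.

Put $v_t=-\ln(1-\max\{p_t,\hat p_t\})$ for $t<m$. By (12) and (13), $\sum_tv_t\le T+1$. Apply Cauchy–Schwarz to $A_r(\tau)$ with weights $v_t$, integrate, and use (11). This part of (15) is at most

$$7G+3(T+1)\sum_{t<m}\frac{\eta_t^2}{v_t}\sum_{r\le t}e^{-\lambda_rY_t}\le7G+12L(T+1)\sum_{t<m}\frac{\eta_t^2}{v_tp_t}.$$

If $p_t\le1/2$, then $|\eta_t|\le2|p_t-\hat p_t|$ and $v_t\ge\max\{p_t,\hat p_t\}$, so (9) bounds the last summand by $8\psi(y_t)$. If $p_t>1/2$, then $0\le\eta_t\le v_t$, so the summand is at most $2v_t$. The last sum is therefore at most $8G+2(T+1)$.

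Adding the two parts gives $\mathrm{KL}(P\|P_{\hat x})\lesssim T^2(G+T)$. Inequality (14) completes the proof. ∎

**Proof of Theorem 4.** Write $P_i=P_{X_i^\star}$, $\tilde P_i=P_{\tilde X_i}$ and $\delta_i=\mathrm{KL}(P_i\|Q_i)$. The quantities $Q_i$, $\tilde P_i$ and $\delta_i$ depend only on earlier users. By (2), the joint mixture is at least $1/(eN)$ times the true joint law. The chain rule gives the standard bound

$$\sum_i\mathbb E\delta_i\le\ln N+1.\tag{16}$$

Keep in $Q_i$ only the term of the net point nearest to $X^\star$. Using (2) again,

$$\max_\pi\frac{P_i(\pi)}{Q_i(\pi)}\le e\sum_{X\in\mathcal X_0}\prod_{l<i}\frac{P_{X_l}(\Pi_l)}{P_l(\Pi_l)}.$$

The right side has mean at most $eN$. Hence $Q_i\ge e^{-\Delta}P_i$ except with probability $e^{-L}$. Condition on earlier rankings for which this holds. By the choice of $\tilde X_i$ and the triangle inequality for $\sqrt H$,

$$H(Q_i,\tilde P_i)\le H(Q_i,P_i)\le\delta_i/2,\qquad H(P_i,\tilde P_i)\le2\delta_i.$$

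*Unflagged users.* The loss is $V_i=\mathrm{KL}(P_i\|\tilde P_i)$, and it is incurred only if $P_i(\Pi_i)\le4e^\Delta\tilde P_i(\Pi_i)$. We have $V_i\le2m\ln K$ and $1/\gamma\le8T$. By (7) and then (6), the conditional expected loss from this case is at most a constant times

$$\min\{V_i,T\Delta\}\lesssim T\Delta\min\{\gamma V_i,1\}\lesssim T\Delta\min\{\delta_i,1\}.$$

*Flagged users.* Let $A=\{\pi:Q_i(\pi)>4\tilde P_i(\pi)\}$. On $A$ we have $\sqrt{Q_i}\le2(\sqrt{Q_i}-\tilde P_i^{1/2})$, so $Q_i(A)\le8H(Q_i,\tilde P_i)$. Hence

$$P_i(A)\le2Q_i(A)+4H(P_i,Q_i)\le10\delta_i.$$

On the event of Lemma 4, the conditional expected loss from this case is therefore $\lesssim T^2\delta_i+T^4\Delta\min\{\delta_i,1\}$.

*Exceptional events.* For each user, these have probability at most $(2m+2)e^{-L}\le3m/(nm)^3$. Each $q_t$ is an average of choice probabilities with weights in $[1,K]$, so $q_t\ge1/(mK)$. The weights from Algorithm 2 thus sum to one and are each at least $2^{-m}\epsilon/(mK)$. Every ranking has probability at least the product of these weights, so the loss is $\lesssim m^2\Delta$. The same bound holds for $V_i$. Summed over users, the exceptional events contribute $\lesssim\Delta$.

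Adding the three contributions and using (16),

$$n\,\mathbb ED(X^\star,\hat X)\lesssim T^2\ln N+T^4\Delta\min\{n,\ln N\}+\Delta.$$

Since $\Delta\asymp\ln N+T$, the theorem follows. ∎

**Proof of Corollary 1.** We have $\|X-X'\|_{\infty,2}\le\sqrt n\,\|\beta-\beta'\|$. The ball of radius $C$ has a $1/(2mn)$-net with at most $(1+4Cmn)^s$ points. Hence the class has size at most $N$ with $\ln N\lesssim sT$, and Theorem 4 applies. ∎
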